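# Exact Regret Rates for Noisy Optimization of Brownian and Other Gaussian Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal expected regret for maximizing a Brownian path from $T$ evaluations with noise level $\sigma$ was known to lie between the orders $\sigma\sqrt{T/\log T}$ and $\sigma\sqrt T\log T$. We close this gap. The optimal cumulative regret is $\Theta(\sigma\sqrt T)$, and the optimal simple regret is $\Theta(\sigma/\sqrt T)$. The cumulative rate also holds for fractional Brownian, Matérn, and squared-exponential priors, in every dimension and at every smoothness. The upper bound rests on a mesh-independent estimate: for a field of smoothness $\nu$, the expected number of grid cubes of side $h$ that contain an $h^\nu$-optimal point is bounded. The lower bound shows that every policy with small regret leaves a nearly optimal point whose value is still uncertain. The upper bound persists when an unknown function from a Hölder ball of the same smoothness is added to the field.

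## 1 Introduction

Bayesian optimization treats an unknown objective as a sample from a Gaussian prior. It goes back to Kushner (1964), who used Brownian motion observed in noise. Its standard guarantees involve the information gain of the kernel (Srinivas et al., 2010; Russo and Van Roy, 2014). For Matérn priors of smoothness $\nu$ in dimension $d$, they give cumulative regret $\widetilde O(T^{(\nu+d)/(2\nu+d)})$ (Vakili et al., 2021). A second line of work bounds regret by the size of the near-optimal set (Bubeck et al., 2011; Shekhar and Javidi, 2018), which for a random objective must itself be estimated.

The optimal order has remained open even for Kushner's prior. Wang, Tan, and Scarlett (2022) proved the bounds $\Omega(\sigma\sqrt{T/\log T})$ and $O(\sigma\sqrt T\log T)$ for Brownian motion, with the same gap of $(\log T)^{3/2}$ for simple regret. For twice-differentiable priors on an interval, Scarlett (2018) obtained $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$. In higher dimensions, Iwazaki (2025) proved high-probability bounds $\widetilde O(\sqrt T)$ for squared-exponential and sufficiently smooth Matérn priors. The noiseless Brownian problem has much faster rates (Calvin et al., 2017; Grill et al., 2018).

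Several of our tools are borrowed. Grill et al. (2018) counted the near-optimal grid points of a Brownian path. Perturbing an objective to isolate its maximizer is familiar from Kim and Pollard (1990) and Beier and Vöcking (2006). Our policy combines local polynomial models (Liu et al., 2021), barycentric spanners (Awerbuch and Kleinberg, 2008), and elimination under misspecification (Lattimore et al., 2020). It relaxes its confidence levels over time, as in Audibert and Bubeck (2009) and Auer and Ortner (2010). The cost of exploring around a quadratic peak appears in Shamir (2013) and Scarlett (2018). The new steps are a self-bounding count of near-optimal cubes, a bound on their roughness, and the posterior construction in the lower bound. None uses the Markov property.

We prove:

1. mesh-independent bounds on the number and roughness of the near-optimal cubes of a Gaussian field;
2. expected cumulative regret $O(\sigma\sqrt T)$ for all the priors above, also with an unknown Hölder mean;
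3. a matching lower bound in every dimension and at every smoothness; and
4. the exact simple regret $\Theta(\sigma/\sqrt T)$ for $\nu<2$, which includes Brownian motion.

The appendix contains all proofs, and Table 1 lists the results.

## 2 Notation and Preliminaries

Let $\mathcal X=[0,1]^d$. For continuous $F$ on $\mathcal X$, put $\operatorname{osc}F=\max F-\min F$ and $\Delta_F(x)=\max F-F(x)$. A *dyadic* number is $h=2^{-j}$ with $j\ge0$ an integer. The family $\mathcal D(h)$ consists of the $h^{-d}$ closed grid cubes of side $h$, and $x_Q$ is the center of $Q$. We write $\mathbb E[V;A]=\mathbb E[V\mathbf 1_A]$. Constants $c,C$ may depend on the prior and on the parameters $B,\zeta,q$ below. They never depend on $T$, $\sigma$, or a mesh size.

**Definition 1 (Admissible priors).** Let $Z$ be a centered Gaussian field with
$$
\operatorname{Cov}(Z(x),Z(y))=\int_{\mathbb R^d}(e^{\mathrm i\omega\cdot x}-\kappa)(e^{-\mathrm i\omega\cdot y}-\kappa)\,\Gamma(\omega)\,d\omega, \tag{1}
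$$
where $\kappa\in\{0,1\}$, $\Gamma\ge0$ is even, and $\int_{|\omega|\le1}|\omega|^{2\kappa}\Gamma<\infty$. We admit two cases.

(i) $Z$ has *order* $\nu>0$ if $\Gamma(\omega)\ge c(1+|\omega|)^{-2\nu-d}$ everywhere and $\Gamma(\omega)\le C|\omega|^{-2\nu-d}$ for $|\omega|\ge1$. We allow $\kappa=1$ only when $\nu<1$.

(ii) $Z$ is *smooth* if $\kappa=0$ and $\Gamma$ is continuous and positive, with finite moments of all orders. In this case we set $\nu=d+2$.

Matérn fields have order $\nu$, with $\kappa=0$. Fractional Brownian fields have $\kappa=1$ and $\Gamma\propto|\omega|^{-2\nu-d}$, and Brownian motion is the case $d=1$, $\nu=1/2$. Squared-exponential fields are smooth. Throughout, $k=\lfloor\nu\rfloor$.

The objective is $f=m+Z$, with $m$ deterministic and continuous, and $\Delta=\Delta_f$. In round $t\le T$, a possibly randomized policy chooses $x_t\in\mathcal X$. It observes $y_t$, which is $f(x_t)$ plus independent $N(0,\sigma^2)$ noise. At the end it recommends a point $\hat x$. Define
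$$
R_T=\mathbb E\sum_{t=1}^T\Delta(x_t),\qquad S_T=\mathbb E\Delta(\hat x),\qquad \varepsilon=\frac{\sigma}{\sqrt T}.
$$
Let $R_T^*$ and $S_T^*$ be the infima over policies when $m=0$. Recommending a uniformly random query shows that $S_T^*\le R_T^*/T$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of (1) on $\mathcal X$. Each $g\in\mathcal H$ has a centered variable $\eta_g$, jointly Gaussian with $Z$, such that
$$
\operatorname{Cov}(Z(\cdot),\eta_g)=g,\qquad \operatorname{Var}\eta_g=\|g\|_{\mathcal H}^2 .
$$
By the Cameron–Martin theorem, the law of $f+g$ has density $\exp(\eta_g-\|g\|_{\mathcal H}^2/2)$ with respect to the law of $f$ (Bogachev, 1998).

## 3 Geometry of Near-Maximizers

### 3.1 Counting Near-Optimal Cubes

**Definition 2 (Gap of a cube).** Put $G_Q(F)=\min_{x\in Q}\Delta_F(x)$ and $G_Q=G_Q(f)$.

**Theorem 1 (Mesh-independent covering).** *For every admissible prior, every dyadic $h$, and every $\lambda\ge1$,*
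$$
\sum_{Q\in\mathcal D(h)}\mathbb P(G_Q\le\lambda h^\nu)\le C\lambda^{d/\nu}.
$$
*The constant does not depend on $m$.*

For a prior of order $\nu$, a bump of width $h$ and height $2h^\nu$ has bounded norm in $\mathcal H$. Adding it moves the maximum next to any chosen $h^\nu$-optimal cube, and only boundedly many cubes are next to the maximum. The proof controls the resulting likelihood ratio by the count itself.

### 3.2 Roughness of Near-Optimal Cubes

Split the integral in (1) over the ball $|\omega|\le1$ and the shells $2^{i-1}<|\omega|\le2^i$. This gives independent smooth fields $Z_i$ on $\mathbb R^d$ with $Z=\sum_{i\ge0}Z_i$ (Lemma C2). Their normalized derivatives are
$$
\xi_{i,\alpha}(y)=2^{i(\nu-|\alpha|)}\partial^\alpha Z_i(y).
$$

**Definition 3 (Local roughness).** Let $\gamma=\frac12\min\{\nu,k+1-\nu\}$. For $h=2^{-j}$ and $Q\in\mathcal D(h)$, put
$$
U_Q=\sup_{i\ge0,\ |\alpha|\le k+2,\ y\in\mathcal X}\ \frac{|\xi_{i,\alpha}(y)|}{2^{\gamma|i-j|}\,(1+|y-x_Q|/h)^{\gamma}} .
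$$

**Proposition 1 (Roughness after selection).** *For $q>2d/\gamma$, dyadic $h$, and $\lambda\ge1$,*
$$
\sum_{Q\in\mathcal D(h)}\mathbb E\big[U_Q^q;\ G_Q\le\lambda h^\nu\big]\le C\lambda^{d/\nu}.
$$

A union bound over all cubes would lose a factor $\sqrt{\log(1/h)}$ in the roughness. Proposition 1 shows that near-optimal cubes do not incur this loss.

Let $\operatorname{err}(F,Q)$ be the uniform distance on $Q$ from $F$ to the polynomials of degree at most $k$.

**Assumption 1.** The mean satisfies $|m|\le B$ and $\operatorname{err}(m,Q)\le Bh^\nu$ for every dyadic $h$ and every $Q\in\mathcal D(h)$.

Hölder balls of order $\nu$ satisfy this assumption by Taylor's theorem. So do balls of $\mathcal H$ (Appendix B.3).

**Corollary 1 (Local polynomial approximation).** *Under Assumption 1, for $q,h,\lambda$ as in Proposition 1,*
$$
\sum_{Q\in\mathcal D(h)}\mathbb E\big[(h^{-\nu}\operatorname{err}(f,Q))^q;\ G_Q\le\lambda h^\nu\big]\le C\lambda^{d/\nu}.
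$$

## 4 Regret Upper Bound

Fix $\zeta\in(0,1]$, set $a=\zeta/6$, and suppose $\varepsilon\le1$. Let $J\ge0$ be the least integer with $2^J\varepsilon\ge\varepsilon^{-a}$. Define
$$
\varepsilon_j=2^j\varepsilon,\qquad n_j=\lceil T2^{(a-2)j}\rceil,\qquad h_j=\text{the largest dyadic }h\text{ with }h^\nu\le\varepsilon_j2^{-aj\nu/d}.
$$
Let $\mathbf p(x)\in\mathbb R^D$ list the monomials of degree at most $k$.

**Definition 4 (Elimination policy).** Start from $A_J=\mathcal X$. For $j=J,\dots,1$, phase $j$ has three steps.

1. For each $Q\in\mathcal D(h_j)$ meeting $A_j$, choose at most $D$ points $z_l\in A_j\cap Q$ whose vectors $\mathbf p(z_l)$ form a basis of maximal volume for the span of $\mathbf p(A_j\cap Q)$. By Cramer's rule, $\mathbf p(x)=\sum_lw_l(x)\mathbf p(z_l)$ on $A_j\cap Q$, with $|w_l(x)|\le1$.
2. Query each $z_l$ exactly $n_j$ times, obtaining the average $\bar y_l$. Put $\hat f_Q=\sum_lw_l\bar y_l$ on $A_j\cap Q$.
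3. Let $\hat M$ be the largest value of all these estimates, and keep
$$
A_{j-1}=\bigcup_Q\{x\in A_j\cap Q:\hat f_Q(x)\ge\hat M-\varepsilon_j/4\}.
$$

After the last phase, query a point of $A_0$ repeatedly. Stop as soon as $T$ queries have been made.

The sets $A_j$ are nested, nonempty, compact, and semialgebraic, so the choices exist and can be made measurably.

**Theorem 2 (Upper bound).** *Let the prior be admissible, let Assumption 1 hold, and suppose $T^{\zeta-1}\le\sigma^2\le T$. Then the elimination policy satisfies $R_T\le C\sigma\sqrt T$.*

The policy uses only $d,\nu,\zeta,\sigma$, and $T$. It does not know $m$ or $\Gamma$. For fixed $\sigma$, the worst-case regret over a ball of a Matérn space is $\Omega(T^{(\nu+d)/(2\nu+d)})$ (Scarlett et al., 2017). By Theorem 2, adding a Matérn perturbation of any fixed positive amplitude lowers the expected regret to $O(\sqrt T)$, uniformly over the ball.

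## 5 Regret Lower Bound

In this section $m=0$. Fix a policy, and write $\mu(g)=T^{-1}\sum_tg(x_t)$. Let $\mathcal F$ be generated by the history and by auxiliary randomness that is independent of the field and the noise.

**Proposition 2 (An uncertain competitor forces regret).** *Let $\hat x,X\in\mathcal X$ and $g\in\mathcal H$ be $\mathcal F$-measurable, and let $K\ge1$. Suppose that, with probability at least $p>0$, the four conditions*
$$
\|g\|_{\mathcal H}\le K,\qquad \mu(g^2)\le K\varepsilon^2,\qquad g(X)-g(\hat x)\ge\varepsilon/2,\qquad \Delta(X)\le K\varepsilon \tag{2}
$$
*hold together. Then $\mathbb E\Delta(\hat x)\ge c(p,K)\,\varepsilon$, where $c(p,K)>0$.*

The function $g$ is a direction that neither the prior nor the data rules out. For $\nu<2$ we use a bump, and for $\nu>2$ an almost linear function. At $\nu=2$ we choose the width of $g$ from the spread of the policy's own queries.

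**Theorem 3 (Lower bound).** *For every admissible prior and $0<\sigma^2\le T$, we have $R_T^*\ge c\sigma\sqrt T$. If $\nu<2$, then also $S_T^*\ge c\sigma/\sqrt T$.*

Theorems 2 and 3 and the inequality $S_T^*\le R_T^*/T$ give the exact orders.

**Corollary 2 (Exact rates).** *Fix an admissible prior and $\zeta\in(0,1]$. Uniformly over $T^{\zeta-1}\le\sigma^2\le T$,*
$$
R_T^*=\Theta(\sigma\sqrt T),\qquad\text{and}\qquad S_T^*=\Theta(\sigma/\sqrt T)\ \text{ if }\nu<2 .
$$
*In particular, both statements hold for Brownian motion.*

## 6 Conclusion

Noisy optimization of Brownian motion has optimal cumulative regret of order $\sigma\sqrt T$ and optimal simple regret of order $\sigma/\sqrt T$. The cumulative order is the same for fractional Brownian, Matérn, and squared-exponential priors. Dimension and smoothness affect only the constant, because at each precision the near-maximizers occupy a bounded expected number of cubes.

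**Limitations.** The constants are not optimized and may grow very quickly with $d$. The policy is given $\nu$ and $\sigma$, and we make no claim about GP-UCB or Thompson sampling. For $\nu\ge2$ we prove only the upper bound on simple regret, and we do not expect it to be sharp.

## Appendix A: Additional Notation

**Table 1.** The results and their roles.

| Result | Content |
|---|---|
| Theorem 1 | Expected number of near-optimal cubes |
| Proposition 1, Corollary 1 | Regularity on those cubes |
| Theorem 2 | Regret of the elimination policy |
| Proposition 2, Theorem 3 | Lower bounds for all policies |
| Corollary 2 | Exact rates |

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The canonical basis vectors are $\mathbf e_l$, and $\mathcal X_0=[1/4,3/4]^d$. The auxiliary Lemmas C1–C4 are proved in Appendix C, independently of Appendix B.

## Appendix B: Proofs

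### B.1 Proof of Theorem 1

For $h=2^{-j}$, put
$$
N_j(\lambda)=\sum_{Q\in\mathcal D(h)}\mathbb P(G_Q\le\lambda h^\nu),\qquad M_j=\max_{i\le j}N_i(1).
$$
Then $1\le M_j\le2^{jd}$.

*Coarsening.* Let $s\ge0$ be the least integer with $2^{s\nu}\ge\lambda$. If $s\le j$, a cube with $G_Q\le\lambda h^\nu$ has an ancestor of side $2^sh$ whose gap is at most $(2^sh)^\nu$. Hence $N_j(\lambda)\le2^{sd}N_{j-s}(1)$. If $s>j$, then $N_j(\lambda)\le2^{jd}\le2^{sd}$. In both cases,
$$
N_j(\lambda)\le2^d\lambda^{d/\nu}M_j. \tag{3}
$$
It remains to bound $M_j$ uniformly in $j$.

*Priors of order $\nu$.* Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1/2,1/2]^d$ and supported in $(-1,1)^d$. Put $g_Q=2h^\nu\chi((\cdot-x_Q)/h)$. By Lemma C1(i), the function $\tilde g_Q=g_Q-\kappa g_Q(0)$ has norm at most a constant $L\ge1$.

Add an independent centered Gaussian to $\eta_{\tilde g_Q}/L$ to obtain a standard normal variable $\xi_Q$. Its covariance with $Z(\cdot)$ is $\tilde g_Q/L$, which has oscillation at most $2h^\nu$. By Lemma C3, the field
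$$
f_Q^z=f+(z-\xi_Q)\tilde g_Q/L
$$
has the conditional law of $f$ given $\xi_Q=z$. Thus
$$
N_j(1)=\int\sum_Qp_Q(z)\varphi(z)\,dz,\qquad p_Q(z)=\mathbb P\big(G_Q(f_Q^z)\le h^\nu\big).
$$

Let $\mathcal B_Q$ be the set of continuous functions all of whose maximizers lie in $x_Q+(-h,h)^d$. A function belongs to at most $2^d$ of these sets. If $G_Q(F)\le h^\nu$, then $F+g_Q$ exceeds $\max F$ somewhere on $Q$, and it equals $F$ outside $x_Q+(-h,h)^d$. Hence $F+g_Q\in\mathcal B_Q$. Since $f_Q^{z+L}$ differs from $f_Q^z+g_Q$ by a constant,
$$
p_Q(z)\le\mathbb P(f_Q^{z+L}\in\mathcal B_Q).
$$
For any $z_0>0$ it follows that
$$
\int_{-\infty}^{z_0}\sum_Qp_Q(z)\varphi(z)\,dz
\overset{(a)}{\le}e^{Lz_0+L^2/2}\sum_Q\mathbb P(f\in\mathcal B_Q)
\overset{(b)}{\le}2^de^{Lz_0+L^2/2}=:C_0 .
$$
Step (a) uses $\varphi(z)=e^{Lz+L^2/2}\varphi(z+L)$ and integrates out the conditioning. Step (b) is the overlap bound.

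The remaining part of the integral satisfies
$$
\int_{z_0}^\infty\sum_Qp_Q(z)\varphi(z)\,dz
\overset{(c)}{\le}2\int_{z_0}^\infty N_j(3+2z)\varphi(z)\,dz
\overset{(d)}{\le}2^{d+1}M_j\int_{z_0}^\infty(3+2z)^{d/\nu}\varphi(z)\,dz .
$$
Step (c) is Lemma C3, and step (d) is (3). Choose $z_0=z_0(d,\nu)$ so that the last expression is at most $M_j/2$. Then $N_i(1)\le C_0+M_i/2\le C_0+M_j/2$ for all $i\le j$. Since $M_j$ is finite, $M_j\le2C_0$.

*Smooth priors.* Here $\nu=d+2$. Take $\Psi$ from Lemma C1(iii), set $t=6\sqrt d\,h^{\nu-1}$, and define
$$
V_l=\max(f+t\Psi_l)+\max(f-t\Psi_l)-2\max f\ge0 .
$$
Put $\bar M=\max f-\max m$, so that $|\bar M|\le\max|Z|$. The Cameron–Martin theorem gives
$$
\mathbb EV_l=2\,\mathbb E\Big[\bar M\Big(e^{-t^2\|\Psi_l\|_{\mathcal H}^2/2}\cosh(t\eta_{\Psi_l})-1\Big)\Big]\le Ct^2 .
$$
The inequality follows from Cauchy–Schwarz, because the inner bracket has $L^2$ norm $O(t^2)$ for $t\le6\sqrt d$.

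Suppose more than $2^d$ cubes have $G_Q\le h^\nu$. Two of them do not touch, so there are points $x,y$ with $\Delta(x),\Delta(y)\le h^\nu$ and $|x-y|\ge h$. For some $l$ we have $|\Psi_l(x)-\Psi_l(y)|\ge h/(2\sqrt d)$, and then
$$
V_l\ge\frac{th}{2\sqrt d}-2h^\nu=h^\nu .
$$
By Markov's inequality this event has probability at most $Ct^2h^{-\nu}\le Ch^d$. There are $h^{-d}$ cubes, so $N_j(1)\le2^d+C$. $\square$

### B.2 Proof of Proposition 1

Let $h=2^{-j}$. First let $(\xi_Q)_{Q\in\mathcal D(h)}$ be centered variables, jointly Gaussian with $Z$, with variances at most $1$ and $\operatorname{osc}\operatorname{Cov}(Z(\cdot),\xi_Q)\le bh^\nu$. We claim that
$$
\sum_Q\mathbb E\big[|\xi_Q|^q;\ G_Q\le\lambda h^\nu\big]\le C(\lambda+b)^{d/\nu}. \tag{4}
$$
By Jensen's inequality, adding independent centered Gaussians to the $\xi_Q$ can only increase the left side. We may therefore assume that they are standard normal. Conditioning on $\xi_Q$ and applying Lemma C3 bounds the left side by
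$$
2\int|z|^qN_j\big(\lambda+b(1+|z|)\big)\varphi(z)\,dz .
$$
Theorem 1 now gives (4).

Next apply Lemma C2(ii) with $\delta=\min\{2^{-i},h\}$. The weight $1+|y-x_Q|/h$ changes by a factor of at most $2$ when $y$ moves by at most $\delta$. Also, $\delta^{-d}\le h^{-d}2^{d|i-j|}$. Replacing the supremum over $i$ by a sum gives
$$
U_Q^q\le C\sum_{i\ge0}2^{(d-\gamma q)|i-j|}\sum_{|\alpha|\le k+3}\int_{\mathbb R^d}\frac{|\xi_{i,\alpha}(x_Q+hu)|^q}{(1+|u|)^{\gamma q}}\,du .
$$
Fix $i,\alpha,u$. By Lemma C2(i), inequality (4) applies to $\xi_Q=\xi_{i,\alpha}(x_Q+hu)/C$ with $b=C2^{(j-i)\nu}$. Its right side is then at most $C\lambda^{d/\nu}2^{d|i-j|}$. Hence
$$
\sum_Q\mathbb E[U_Q^q;\ G_Q\le\lambda h^\nu]\le C\lambda^{d/\nu}\sum_{i\ge0}2^{(2d-\gamma q)|i-j|}\int_{\mathbb R^d}\frac{du}{(1+|u|)^{\gamma q}} .
$$
The sum and the integral are bounded because $\gamma q>2d$. $\square$

### B.3 Proof of Corollary 1

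Let $h=2^{-j}$. Approximate $Z$ on $Q$ by the degree-$k$ Taylor polynomial of $\sum_{i\le j}Z_i$ at $x_Q$. By Definition 3,
$$
\operatorname{err}(Z,Q)\le CU_Q\Big(\sum_{i\le j}h^{k+1}2^{i(k+1-\nu)}2^{\gamma(j-i)}+\sum_{i>j}2^{-i\nu}2^{\gamma(i-j)}\Big)\le CU_Qh^\nu .
$$
The last step uses $\gamma<k+1-\nu$ and $\gamma<\nu$. Thus $\operatorname{err}(f,Q)\le(B+CU_Q)h^\nu$, and Theorem 1 and Proposition 1 finish the proof. $\square$

The same computation shows that balls of $\mathcal H$ satisfy Assumption 1. Indeed, $g=\sum_ig_i$ with $g_i=\operatorname{Cov}(Z_i(\cdot),\eta_g)$, and Cauchy–Schwarz gives $|\partial^\alpha g_i|\le C\|g\|_{\mathcal H}2^{i(|\alpha|-\nu)}$.

### B.4 Proof of Theorem 2

For the analysis, run all phases to completion and charge only the first $T$ queries. Let $I_j$ be the event that $A_j$ contains a maximizer of $f$ and $\Delta\le\varepsilon_j$ on $A_j$. Put
$$
\lambda_j=\varepsilon_j/h_j^\nu\ge2^{aj\nu/d},\qquad \mathcal N_j=\#\{Q\in\mathcal D(h_j):G_Q\le\varepsilon_j\}.
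$$
If $h_j=1$, then $\mathcal N_j=1$. Otherwise $\lambda_j<2^\nu2^{aj\nu/d}$ by the maximality of $h_j$, and Theorem 1 applies. In both cases
$$
\mathbb E\mathcal N_j\le C2^{aj}. \tag{5}
$$
On $I_j$, at most $\mathcal N_j$ cubes meet $A_j$.

*One phase.* Suppose that $I_j$ holds and that $|\hat f_Q-f|\le\varepsilon_j/8$ on $A_j\cap Q$ for every $Q$. Then $|\hat M-\max f|\le\varepsilon_j/8$, so a maximizer in $A_j$ is retained. Every retained point has
$$
f(x)\ge\hat M-3\varepsilon_j/8\ge\max f-\varepsilon_j/2 .
$$
Hence $I_{j-1}$ holds.

The weights reproduce polynomials of degree at most $k$. Therefore, on $A_j\cap Q$,
$$
|\hat f_Q-f|\le(D+1)\operatorname{err}(f,Q)+D\max_l|\bar y_l-f(z_l)| .
$$
Given $f$ and the earlier phases, each $\bar y_l-f(z_l)$ is centered Gaussian with variance $\sigma^2/n_j\le\varepsilon_j^22^{-aj}$. On $I_j\setminus I_{j-1}$, one of the two error terms exceeds $\varepsilon_j/16$ for some cube meeting $A_j$. Consequently,
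$$
\mathbb P(I_j\setminus I_{j-1})\overset{(a)}{\le}C\lambda_j^{d/\nu-q}+C2^{aj}e^{-c2^{aj}}\overset{(b)}{\le}C4^{-j}. \tag{6}
$$
In (a), the first term comes from Corollary 1 and Markov's inequality. The second comes from (5) and the Gaussian tail bound. Step (b) holds for a sufficiently large fixed $q$.

*Summing the phases.* The event $I_J$ fails only if $\operatorname{osc}f>\varepsilon^{-a}$. By Lemma C2(iii), this case contributes at most
$$
T\,\mathbb E[\operatorname{osc}f;\ \operatorname{osc}f>\varepsilon^{-a}]\le T\varepsilon\,\mathbb E(\operatorname{osc}f)^{1+1/a}\le CT\varepsilon .
$$
On $I_J$, let $j^*$ be the least $j$ for which $I_J,\dots,I_j$ all hold. A phase $j\ge j^*$ makes at most $Dn_j\mathcal N_j$ queries, each with gap at most $\varepsilon_j$. Every other query lies in $A_{j^*}$ and has gap at most $\varepsilon_{j^*}$. By (6),
$$
\mathbb E[\varepsilon_{j^*};I_J]\le\varepsilon+C\sum_{j\ge1}2^j\varepsilon\,4^{-j}\le C\varepsilon .
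$$
Using (5) and $a\le1/6$, we obtain
$$
R_T\le CT\varepsilon+C\sum_{j=1}^J\big(T2^{(a-2)j}+1\big)2^{aj}\,2^j\varepsilon\le CT\varepsilon+C\varepsilon2^{(1+a)J}.
$$
Since $2^J\le2\varepsilon^{-1-a}$, the last term is at most $C\varepsilon^{-3a}$. The hypothesis on $\sigma$ gives $T\varepsilon\ge T^{\zeta/2}\ge1$. Therefore $\varepsilon^{-3a}\le T^{3a}=T^{\zeta/2}\le T\varepsilon$, and $R_T\le CT\varepsilon=C\sigma\sqrt T$. $\square$

### B.5 Proof of Proposition 2

Let $Y=f(\hat x)-f(X)$, so that $-\Delta(\hat x)\le Y\le\Delta(X)$.

Given the auxiliary randomness, each query is a function of earlier observations. The likelihood of the history is therefore that of a fixed design at $x_1,\dots,x_T$. Given $\mathcal F$, the variable $Y$ is Gaussian with the usual regression variance
$$
s^2=\min_{\beta\in\mathbb R^T}\Big\{\Big\|\mathsf k_{\hat x}-\mathsf k_X-\sum_t\beta_t\mathsf k_{x_t}\Big\|_{\mathcal H}^2+\sigma^2\sum_t\beta_t^2\Big\},
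$$
where $\mathsf k_x\in\mathcal H$ represents evaluation at $x$. For the minimizing $\beta$, Cauchy–Schwarz gives
$$
|g(\hat x)-g(X)|=\Big|\Big\langle g,\mathsf k_{\hat x}-\mathsf k_X-\sum_t\beta_t\mathsf k_{x_t}\Big\rangle_{\mathcal H}+\sum_t\beta_tg(x_t)\Big|\le s\big(\|g\|_{\mathcal H}^2+\varepsilon^{-2}\mu(g^2)\big)^{1/2}.
$$
Let $E\in\mathcal F$ be the event on which the first three conditions in (2) hold. On $E$ we have $s\ge\varepsilon/(3K)$.

Put $\pi=\mathbb P(Y\le K\varepsilon\mid\mathcal F)$. The hypothesis gives $\mathbb E[\pi;E]\ge p$, so $E\cap\{\pi\ge p/2\}$ has probability at least $p/2$. On that event, the thresholds $K\varepsilon$ and $-\varepsilon$ are at most $3K(K+1)$ standard deviations apart. Hence
$$
\mathbb P(Y\le-\varepsilon\mid\mathcal F)\ge\Phi\big(\Phi^{-1}(p/2)-3K(K+1)\big)=:c_1>0 .
$$
Since $Y\le-\varepsilon$ implies $\Delta(\hat x)\ge\varepsilon$, we conclude that $\mathbb E\Delta(\hat x)\ge c_1p\varepsilon/2$. $\square$

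### B.6 Proof of Theorem 3

A learner can add independent noise to its observations, so $R_T^*$ and $S_T^*$ are nondecreasing in $\sigma$. It therefore suffices to treat $\varepsilon$ below a small constant that depends on the prior.

If $\nu<2$, let $\hat x$ be the policy's recommendation. The cumulative bound then follows from $R_T^*\ge TS_T^*$. If $\nu\ge2$, let $\hat x$ be a uniformly random query, so that $\mathbb E\Delta(\hat x)=\mathbb E\mu(\Delta)=R_T/T$. In both cases we must show that $\mathbb E\Delta(\hat x)\ge c\varepsilon$.

Let $p_0>0$ be the probability in Lemma C1(ii). We may assume $\mathbb E\Delta(\hat x)\le p_0\varepsilon/8$, since otherwise the bound holds. By Markov's inequality,
$$
\mathbb P\big(\hat x\in\mathcal X_0,\ \Delta(\hat x)\le\varepsilon\big)\ge7p_0/8. \tag{7}
$$
We verify (2) with probability at least $p_0/2$ and a constant depending only on the prior. Proposition 2 then finishes the proof. When $\hat x\notin\mathcal X_0$, take $X=\hat x$ and $g=0$. The constructions below are for $\hat x\in\mathcal X_0$.

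For $|z|\le1/4$, the nonnegativity of $\Delta(\hat x-z)$ gives
$$
\Delta(\hat x+z)\le2\Delta(\hat x)+|f(\hat x+z)+f(\hat x-z)-2f(\hat x)|. \tag{8}
$$

**The case $\nu>2$.** This case includes smooth priors. By Lemmas C2(iii) and C4, there is a constant $K$ such that, with probability at least $1-p_0/4$,
$$
\sup_{\mathcal X}\|\nabla^2f\|\le K\qquad\text{and}\qquad|x-y|^2\le K(\Delta(x)+\Delta(y))\ \text{ for all }x,y .
$$
Also, $\mathbb P(\mu(\Delta)>\varepsilon)\le p_0/8$. With probability at least $p_0/2$, these two bounds, the event in (7), and $\mu(\Delta)\le\varepsilon$ all hold.

With $\psi$ from Lemma C1(iii), take
$$
X=\hat x+\sqrt\varepsilon\,\mathbf e_1,\qquad g(x)=\sqrt\varepsilon\,\langle\mathbf e_1,x-\hat x\rangle\,\psi(x).
$$
Then $\|g\|_{\mathcal H}\le C$ and $g(X)-g(\hat x)\ge\varepsilon/2$. On the event just described,
$$
\mu(g^2)\le4\varepsilon K\big(\mu(\Delta)+\Delta(\hat x)\big)\le8K\varepsilon^2,
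$$
and (8) gives $\Delta(X)\le(2+K)\varepsilon$. This verifies (2).

**Preparation for $\nu\le2$.** Let $h=2^{-j}$ be the smallest dyadic number with $h^\nu\ge\varepsilon$. Then $h^\nu<2^\nu\varepsilon$, and we may assume $h\le1/16$. By Proposition 1 and Markov's inequality, there is a constant $K\ge1$ with
$$
\mathbb P\big(\text{some }Q\in\mathcal D(h)\text{ has }G_Q\le h^\nu\text{ and }U_Q>K\big)\le p_0/8 .
$$
Let $E$ be the event that $\hat x\in\mathcal X_0$, $\Delta(\hat x)\le\varepsilon$, and $U_Q\le K$ for a cube $Q\in\mathcal D(h)$ containing $\hat x$. By (7), $\mathbb P(E)\ge3p_0/4$.

Fix a smooth $\chi$ with $0\le\chi\le1$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. For a unit vector $\mathbf e$ and $0<r\le\rho\le1/16$, take
$$
X=\hat x+\frac r2\,\mathbf e,\qquad g(x)=\frac\varepsilon r\,\langle\mathbf e,x-\hat x\rangle\,\chi\Big(\frac{x-\hat x}\rho\Big).
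$$
Then $g(0)=0$ and $g(X)-g(\hat x)=\varepsilon/2$. Apply Lemma C1(i) to the $d$ functions $\langle\mathbf e_l,\cdot\rangle\chi$. This gives the first of the bounds
$$
\|g\|_{\mathcal H}\le\frac{C\varepsilon\rho^{1-\nu}}r,\qquad\mu(g^2)\le\frac{\varepsilon^2v(\rho)}{r^2},\qquad\text{where }\ v(\rho)=\int_{|x-\hat x|\le\rho}|x-\hat x|^2\,d\mu(x). \tag{9}
$$
The second bound follows directly from the definition of $g$.

**The case $\nu<2$.** Choose $r=\rho=h$ and $\mathbf e=\mathbf e_1$. Then (9) gives $\|g\|_{\mathcal H}\le C$ and $\mu(g^2)\le\varepsilon^2$. On $E$, the second difference in (8) with $z=h\mathbf e_1/2$ is at most
$$
CK\sum_{i\ge0}2^{\gamma|i-j|}\min\{h^22^{i(2-\nu)},2^{-i\nu}\}\le CKh^\nu,
$$
because $\gamma<\min\{\nu,2-\nu\}$. Hence $\Delta(X)\le CK\varepsilon$ on $E$, which verifies (2).

**The case $\nu=2$.** Let $\rho$ be the smallest dyadic number in $[h,1/16]$ with $v(2\rho)\ge2(h^2/\rho)^2$. If there is none, let $\rho=1/16$. Put $r=h^2/\rho\le h$.

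In all cases $v(\rho)\le8r^2$. For $\rho=h$ this follows from $v(h)\le h^2$. For $\rho>h$ it follows because the defining inequality fails at $\rho/2$. So (9) gives $\|g\|_{\mathcal H}\le C$ and $\mu(g^2)\le8\varepsilon^2$ for every direction $\mathbf e$. It remains to choose $\mathbf e$ so that $\Delta(X)$ is small.

*Choice of direction.* If the defining inequality holds at $\rho$, the measure
$$
|x-\hat x|^2\,\mathbf 1\{r<|x-\hat x|\le2\rho\}\,d\mu(x)
$$
has mass at least $v(2\rho)-r^2\ge r^2$. Draw $x'$ from its normalization, using auxiliary randomness. Otherwise set $x'=\hat x+\mathbf e_1/8$. Put
$$
u=|x'-\hat x|\in(r,2\rho],\qquad\mathbf e=\frac{x'-\hat x}u,\qquad W=\frac{r^2\Delta(x')}{u^2},
$$
with $W=0$ when $\hat x\notin\mathcal X_0$. In the first alternative, the average of $W$ over the draw of $x'$ is at most $\mu(\Delta)$. In the second, $W\le C\varepsilon^2\operatorname{osc}f$. Thus $\mathbb EW\le p_0\varepsilon/8+C\varepsilon^2\le p_0\varepsilon/4$ for small $\varepsilon$. The event $E\cap\{W\le\varepsilon\}$ therefore has probability at least $p_0/2$. We work on this event from now on.

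*Quadratic approximation.* Put $\ell(t)=\Delta(\hat x+t\mathbf e)$ for $|t|\le2\rho$, and let $\Lambda=\rho/h=h/r\ge1$. Let $P$ be the quadratic Taylor polynomial at $0$ of
$$
t\mapsto\max f-\sum_{i:\,2^{-i}\ge r}Z_i(\hat x+t\mathbf e).
$$
For $0\le n\le3$, the $n$th derivative of $Z_i$ along this segment is at most $b_i2^{i(n-2)}$ in absolute value, where $b_i=CK\Lambda^\gamma2^{\gamma|i-j|}$. Put $\tau=\max\{|t|,r\}$. The contribution of $Z_i$ to $|\ell(t)-P(t)|$ is at most
$$
\begin{cases}
b_i\tau^32^i,&i\le j,\\
b_i\tau^2,&i>j\text{ and }2^{-i}\ge r,\\
b_i4^{-i},&2^{-i}<r.
\end{cases}
$$
Each of these is at most $2b_i\tau^2\Lambda2^{-|i-j|}$. In the first case this follows from $\tau\le2\rho$. In the other two it follows from $\Lambda2^{-|i-j|}=2^{-i}/r$ and $\tau\ge r$. Summing over $i$ and using $\gamma=1/2$ gives
$$
|\ell(t)-P(t)|\le CK\Lambda^2\tau^2\le\theta\max\{1,t^2/r^2\},\qquad\text{where }\ \theta=C'K\varepsilon\ge\varepsilon. \tag{10}
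$$

*Interpolation.* Let $w=u/r>1$. We know that $\ell(-r)\ge0$, $\ell(0)\le\varepsilon$, and $\ell(u)\le\varepsilon w^2$. By (10),
$$
P(-r)\ge-\theta,\qquad P(0)\le2\theta,\qquad P(u)\le2\theta w^2 .
$$
Lagrange interpolation at $-r,0,u$ yields
$$
P(r/2)=-\frac{w-1/2}{2(w+1)}P(-r)+\frac{3(w-1/2)}{2w}P(0)+\frac{3}{4w(w+1)}P(u)\le5\theta .
$$
Applying (10) once more gives $\Delta(X)=\ell(r/2)\le6\theta$. This verifies (2). $\square$

## Appendix C: Internal Lemmas

**Lemma C1 (Elements of the Cameron–Martin space).**

(i) *Let $Z$ have order $\nu$, and let $\chi\in C_c^\infty(\mathbb R^d)$. For $z\in\mathbb R^d$ and $0<\rho\le1$, the function $g=\rho^\nu\chi((\cdot-z)/\rho)$ satisfies $\|g-\kappa g(0)\|_{\mathcal H}\le C_\chi$.*

(ii) *If $m=0$, then $p_0=\mathbb P(\Delta>1\text{ on }\mathcal X\setminus\mathcal X_0)$ is positive.*

(iii) *If $\kappa=0$, there is $\psi\in\mathcal H$ with $1/2\le\psi\le2$ on $\mathcal X$ such that the components $\Psi_l$ of $\Psi(x)=x\,\psi(x)$ lie in $\mathcal H$, and $|\Psi(x)-\Psi(y)|\ge|x-y|/2$ on $\mathcal X$.*

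*Proof.* Let $g(x)=\int e^{\mathrm i\omega\cdot x}\hat g(\omega)\,d\omega$ be real, with $\hat g$ integrable. Then $g(x)-\kappa g(0)=\int(e^{\mathrm i\omega\cdot x}-\kappa)(\hat g/\Gamma)\,\Gamma\,d\omega$. The feature representation (1) gives
$$
\|g-\kappa g(0)\|_{\mathcal H}^2\le\int|\hat g|^2/\Gamma\,d\omega. \tag{11}
$$
For (i), substitute $u=\rho\omega$. The right side of (11) is at most $C\int|\hat\chi(u)|^2(\rho+|u|)^{2\nu+d}\,du$, which is bounded for $\rho\le1$.

For every admissible prior, $1/\Gamma$ is locally bounded. Thus (11) is finite whenever $\hat g$ is bounded and compactly supported.

For (ii), take a smooth nonnegative bump supported in $\mathcal X_0$ and truncate its Fourier transform to a large ball. This gives $g\in\mathcal H$ with $\max_{\mathcal X_0}g>\sup_{\mathcal X\setminus\mathcal X_0}g$. For large $t$, the field $f+tg$ has the property in (ii) with positive probability. By the Cameron–Martin theorem, so does $f$.

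For (iii), take a real $\chi$ with $\hat\chi\in C_c^\infty$ and $\chi(0)=1$, and put $\psi=\chi(\delta\,\cdot)$. The Fourier transforms of $\psi$ and $\Psi_l$ lie in $C_c^\infty$. As $\delta\to0$, $\psi$ tends to $1$ and $\Psi$ tends to the identity in $C^1(\mathcal X)$. Any sufficiently small $\delta$ works. $\square$

**Lemma C2 (Frequency decomposition).** *Every admissible field can be realized as $Z=\sum_iZ_i$, with $Z_i$ as in Section 3.2. With constants that may also depend on $\alpha$, the following statements hold.*

(i) *$\operatorname{Var}\xi_{i,\alpha}(y)\le C$ and $|\operatorname{Cov}(Z(x),\xi_{i,\alpha}(y))|\le C2^{-i\nu}$ for $x\in\mathcal X$ and $y\in\mathbb R^d$.*

(ii) *For $q>d$ and $0<\delta\le2^{-i}$,*
$$
|\xi_{i,\alpha}(y)|^q\le C\delta^{-d}\sum_{|\beta|\le|\alpha|+1}\int_{|y'-y|\le\delta}|\xi_{i,\beta}(y')|^q\,dy' .
$$

(iii) *The series converges uniformly on $\mathcal X$ almost surely, and $\max_{\mathcal X}|Z|$ has all moments. If $\nu>2$, then $Z\in C^2(\mathcal X)$ almost surely.*

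*Proof.* Take independent centered fields whose covariances are the pieces of (1). Their spectra are compact, so they have smooth versions. Multiply $Z_0$ by a fixed function in $C_c^\infty$ that equals $1$ near $\mathcal X$. This changes nothing on $\mathcal X$ and makes the variances of $Z_0$ and its derivatives bounded on $\mathbb R^d$.

For $i\ge1$, the $i$th shell has $\Gamma$-mass at most $C4^{-i\nu}$ in both cases of Definition 1. Hence $\operatorname{Var}\partial^\alpha Z_i(y)\le C4^{i(|\alpha|-\nu)}$ for all $i\ge0$. By independence, only $Z_i(x)$ contributes to the covariance in (i), and Cauchy–Schwarz proves (i).

Morrey's inequality states that $|F(0)|^q\le C\int_{|y|\le1}(|F|^q+|\nabla F|^q)$ for smooth $F$ and $q>d$ (Evans and Gariepy, 1992). Rescaling it to radius $\delta$ gives (ii).

Parts (i) and (ii) with $\delta=2^{-i}$ give
$$
\Big(\mathbb E\sup_{\mathcal X}|\partial^\alpha Z_i|^q\Big)^{1/q}\le C2^{i(|\alpha|-\nu+d/q)} .
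$$
This is summable when $|\alpha|<\nu$ and $q$ is large, which proves (iii). $\square$

**Lemma C3 (Conditioning on one coordinate).** *Let $\xi$ be standard normal and jointly Gaussian with $Z$. Put $g=\operatorname{Cov}(Z(\cdot),\xi)$ and $f^z=f+(z-\xi)g$. Then $f^z$ has the conditional law of $f$ given $\xi=z$. For every cube $Q$ and $t\ge0$,*
$$
\mathbb P\big(G_Q(f^z)\le t\big)\le2\,\mathbb P\big(G_Q\le t+(1+|z|)\operatorname{osc}g\big).
$$

*Proof.* The Gaussian field $f-\xi g$ is uncorrelated with $\xi$, hence independent of it. This proves the first claim and shows that $f^z$ is independent of $\xi$. If $|\xi|\le1$, then $G_Q\le G_Q(f^z)+(1+|z|)\operatorname{osc}g$. The inequality follows from independence and $\mathbb P(|\xi|\le1)>1/2$. $\square$

**Lemma C4 (Quadratic growth).** *If $\kappa=0$, then almost surely there is a finite random $K$ with $|x-y|^2\le K(\Delta(x)+\Delta(y))$ for all $x,y\in\mathcal X$.*

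*Proof.* We use the standard genericity argument for linear perturbations (see Drusvyatskiy and Lewis, 2011). Take $\Psi$ from Lemma C1(iii). For a fixed sample $f$, the function $M(b)=\max_x\{f(x)+\langle b,\Psi(x)\rangle\}$ is convex and Lipschitz on $\mathbb R^d$. By Alexandrov's theorem, it has a second-order expansion at almost every $b_0$ (Evans and Gariepy, 1992). At such a point there is $K_0>0$ with
$$
M(b_0+b)\le M(b_0)+\langle b,\nabla M(b_0)\rangle+K_0|b|^2/4\qquad\text{for all }b .
$$
The expansion gives this for small $b$, and the Lipschitz bound gives it for the remaining $b$.

Put $F=f+\langle b_0,\Psi\rangle$. The left side is at least $F(x)+\langle b,\Psi(x)\rangle$. Choosing $b=2(\Psi(x)-\nabla M(b_0))/K_0$ gives
$$
|\Psi(x)-\nabla M(b_0)|^2\le K_0\Delta_F(x).
$$
By Lemma C1(iii), $|x-y|^2\le8K_0(\Delta_F(x)+\Delta_F(y))$.

By Fubini's theorem there is a deterministic $b_0$ for which $f+\langle b_0,\Psi\rangle$ has the asserted property almost surely. Since $\langle b_0,\Psi\rangle\in\mathcal H$, the law of this field is equivalent to that of $f$. $\square$
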